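# Fairness Is Easier to Learn than Efficiency in Bilateral Trade with Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Bachoc, Cesari and Colomboni recently completed the regret analysis of repeated bilateral trade when each trade is scored by a Hölder mean, of order $\lambda\le1$, of the traders' gains. With the two acceptance bits as feedback and independent valuations (of bounded density if $\lambda>0$), the rate is $T^{2/3}$ for every $\lambda$. Dependent valuations make learning impossible. We add one bit to the feedback, a rating whose mean is the score of the trade, and determine the minimax regret up to logarithmic factors in two settings.

First, against an oblivious adversary, a single posted price achieves regret $\widetilde\Theta(T^{3/5})$ for $\lambda<0$ and $\widetilde\Theta(T^{5/8})$ for $\lambda=0$, while regret stays linear for $\lambda>0$. More generally, the rate is $\widetilde\Theta(T^{(2+\alpha)/(3+2\alpha)})$ for every concave nondecreasing score that vanishes at order $\alpha\in(0,1]$ when one trader gains nothing. The upper bound allows the score to be unknown and to change at every round.

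Second, for independent valuations with bounded densities, the common exponent $2/3$ splits into four. It becomes $4/7$ for Rawlsian fairness, $5/9$ for $-\infty<\lambda<0$, $7/12$ for Nash fairness, and $2/3$ for $0<\lambda\le1$.

## 1 Introduction

At each round $t$ of repeated bilateral trade, a learner offers a price $P_t\in[0,1]$ to a seller and a buyer with private valuations $S_t,B_t\in[0,1]$. Their answers are $Y_t=\mathbb I\{S_t\le P_t\}$ and $Z_t=\mathbb I\{P_t\le B_t\}$. If both accept, the learner earns $\phi(P_t-S_t,B_t-P_t)$, where $\phi$ scores the two gains. Bachoc et al. (2026a,b) give axioms that lead to the Hölder means
$$M_\lambda(x,y)=\Big(\frac{x^\lambda+y^\lambda}{2}\Big)^{1/\lambda},\qquad \lambda\le1,$$
with limits $M_0(x,y)=\sqrt{xy}$ (Nash) and $M_{-\infty}(x,y)=\min(x,y)$ (Rawls). Among Hölder means, their Pigou–Dalton axiom selects the concave ones, $\lambda\le1$. Their zero-fairness axiom selects those that vanish on the axes, $\lambda\le0$.

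In these works the optimal rate is $T^{2/3}$ at every order, and it requires the seller and the buyer to be independent. We show that both features disappear when the platform also collects a binary rating of each trade. The two axioms then become the properties that make fast learning possible.

### 1.1 Contributions

The learner observes $(Y_t,Z_t)$ and a bit $W_t$ whose conditional mean is the reward of the round. The table gives the exponent of $T$ in the minimax regret, up to logarithmic factors.

| Score | Oblivious adversary | Independent valuations, densities at most $L$, for fixed $L\ge4$ |
|---|---|---|
| $\lambda=-\infty$ | $3/5$ | $4/7$ |
| $-\infty<\lambda<0$ | $3/5$ | $5/9$ |
| $\lambda=0$ | $5/8$ | $7/12$ |
| $0<\lambda\le1$ | $1$ | $2/3$ |

The first three rows are our main results. The last row builds on Bachoc et al. (2026b), and we show that ratings do not improve it.

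Section 2 treats the adversarial setting, for a class of concave rewards much larger than the Hölder means. Both kinds of feedback are needed there. For $\lambda\le0$, regret is linear with the acceptance bits alone, and at least of order $T^{2/3}$ with the ratings alone.

Section 3 treats independent valuations. It also covers the weighted Nash scores $x^\alpha y^{1-\alpha}$, $0<\alpha\le1/2$, whose exponent is $(2+3\alpha)/(3+6\alpha)$.

### 1.2 Techniques and challenges

A fair reward is concave between the two valuations and zero elsewhere. An average of such rewards can have many peaks, but concavity fails only where some trader changes their answer, and the acceptance bits locate those prices. We cut $[0,1]$ into $O(N)$ intervals of length at most $1/N$, each containing valuation mass at most $1/N$. On each one, the average reward is within $O(N^{-1-\alpha})$ of a concave function. This suggests regret $\sqrt{NT}+TN^{-1-\alpha}$. The difficulty is that the right intervals depend on the adversary's future choices. A minimax argument lets us build them from a reference market, and pay for any error with the information carried by the bits.

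Under independence, the bits can also compare nearby prices, through a kernel identity of the type used by Bachoc et al. (2026a,b). Suppose that we must compare $1/\rho$ peaks, spaced $\rho$ apart, to accuracy $\varepsilon$. Ratings cost regret $1/\varepsilon$ per peak. Bits need $\rho^{2\alpha}/\varepsilon^2$ rounds per peak, spent in valleys of depth $\rho^{1+\alpha}$. The costs agree when $\varepsilon=\rho^{1+3\alpha}$, so we use ratings above this scale and bits below it. The Rawlsian score is harder because its kink makes comparisons sensitive to distant, expensive prices.

The lower bounds need many tied peaks. We obtain them from markets that are translation invariant, exactly or up to a negligible error.

### 1.3 Model and objectives

Round $t$ is described by a triple $(S_t,B_t,r_t)$, where the reward $r_t:[0,1]\to[0,1]$ vanishes outside $[S_t,B_t]$. After posting $P_t$, the learner observes $(Y_t,Z_t,W_t)$. Given the past, the triple and the price, $W_t$ is Bernoulli with mean $r_t(P_t)$. The regret is
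$$R_T=\sup_{p\in[0,1]}\mathbb E\sum_{t=1}^T\big(r_t(p)-r_t(P_t)\big).$$

A *score* is a concave, coordinatewise nondecreasing function $\phi:[0,1]^2\to[0,1]$, set to zero when an argument is negative. It induces $r_t(p)=\phi(p-S_t,B_t-p)$. It has *boundary exponent* $\alpha\in(0,1]$ if, for some $c_0>0$ and $H\ge1$,
$$c_0z^\alpha\le\phi(z,1)+\phi(1,z)\le Hz^\alpha\qquad(0\le z\le1).\tag{1}$$
For $\lambda\in[-\infty,0)$, the score $M_\lambda$ has exponent $1$. For $\alpha\le1/2$, the score $x^\alpha y^{1-\alpha}$ has exponent $\alpha$. For $M_\lambda$ with $\lambda>0$, we put $\alpha=0$.

One yes/no question can produce a rating. By the kernel identities of Bachoc et al. (2026a,b), $M_\lambda$ is the distribution function of a random pair $(U,U')\in[0,1]^2$. It suffices to ask whether both traders would still have accepted with fees $U$ and $U'$. Our lower bounds concern a learner who sees the rating but not the fees.

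A *market* $\nu$ is a distribution of triples. We write $G_\nu(p)=\mathbb E_\nu r(p)$ and $G^\star_\nu=\sup G_\nu$. The class $\mathcal D_L$ consists of the markets in which $S$ and $B$ are independent, with densities at most $L$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the score and on $L$. The symbol $\widetilde O$ also hides powers of $\log T$.

### 1.4 Related work

The closest works are Bachoc et al. (2024) for $\lambda=-\infty$, Bachoc et al. (2026a) for $\lambda\le0$, and Bachoc et al. (2026b) for $\lambda\in(0,1]$. Section 3 uses their double-sum estimators. From the last paper it also takes the idea of zooming while sampling near-optimal prices more densely.

For $\lambda=1$, Cesa-Bianchi et al. (2024) prove the rate $T^{2/3}$ on $\mathcal D_L$ and linear regret against an adversary. Adversarial guarantees are known for a weaker benchmark (Azar et al., 2022). They are also known for two prices under global budget balance (Bernasconi et al., 2024; Chen et al., 2026), including with richer feedback (Jin, 2026).

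The continuum-armed algorithm of Kleinberg (2004), applied to the ratings, gives adversarial regret $\widetilde O(T^{(1+\alpha)/(1+2\alpha)})$. This is $T^{2/3}$ for $\lambda<0$ and $T^{3/4}$ for $\lambda=0$. Our adversarial exponent is that of stochastic bandits with smoothness $1+\alpha$ (Liu et al., 2021), although our rewards are only $\alpha$-Hölder.

The passage from an information inequality to adversarial regret is a known method (Russo and Van Roy, 2016; Bubeck et al., 2015). Algorithm 1 is a form of exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022; Xu and Zeevi, 2023), and its analysis uses the inverse gap weights of Abe and Long (1999). Our contribution is the inequality itself, Lemma A.1. Combining level data with derivative-like data, as in Section 3, has a precedent in regression (Hall and Yatchew, 2007).

## 2 Main regret results against an adversary

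### 2.1 Representation lemma

Fix $\alpha\in(0,1]$ and $H\ge1$. A triple $(s,b,r)$ is *admissible* if $r$ is concave on $[s,b]$ and
$$r(p)\le H\min(p-s,b-p)^\alpha\qquad(s\le p\le b).$$
Every score satisfying (1) induces admissible triples. Let
$$\Phi_\nu(p)=\mathbb P_\nu(S\le p)+\mathbb P_\nu(B<p).$$
This nondecreasing function is the mean of $Y+1-Z$ at price $p$.

**Lemma 2.1 (Representation lemma; proved in Appendix A).** *Let $\nu$ be a finitely supported market of admissible triples, and let $0\le a\le a'\le1$. On $[a,a']$ we can write $G_\nu=C+e$, where $C$ is concave and nonnegative, and*
$$0\le e\le H(a'-a)^\alpha\big(\Phi_\nu(a')-\Phi_\nu(a)\big).$$

### 2.2 The algorithm

Let $n=\lceil T^{1/\alpha}\rceil$ and $\mathcal G=\{0,1/n,\dots,1\}$. Set
$$N=\lceil T^{1/(3+2\alpha)}\rceil,\quad\varepsilon=HN^{-1-\alpha},\quad K=8N\big(1+\log_{5/4}(1+N^2)\big),\quad\Lambda=\frac{217H^2K}{\varepsilon}.$$
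Write $P_\tau(o\mid p)$ for the probability of feedback $o\in\{0,1\}^3$ at price $p$ under the triple $\tau=(s,b,r)$.

The algorithm keeps a positive probability vector $q$ on $\mathcal G$. A *plan* consists of a probability vector $\pi$ on $\mathcal G$ and, for each $(p,o)$, a probability vector $q_{p,o}\ge q/T$ on $\mathcal G$. Its loss against $\tau$ and $x\in\mathcal G$ is
$$\mathcal L(\tau,x)=r(x)-\sum_p\pi(p)r(p)-\Lambda\sum_{p,o}\pi(p)P_\tau(o\mid p)\log\frac{q_{p,o}(x)}{q(x)}.$$

**Algorithm 1.** Start with $q$ uniform. At each round:

1. Choose a plan that minimizes the supremum of $\mathcal L(\tau,x)$ over admissible $\tau$ and $x\in\mathcal G$.
2. Post $P_t\sim\pi$ and observe $O_t=(Y_t,Z_t,W_t)$.
3. Replace $q$ by $q_{P_t,O_t}$.

Step 1 is a finite-dimensional convex problem. We do not study its running time.

### 2.3 Regret upper bound

**Theorem 2.2 (Proved in Appendix A).** *There is a universal constant $C$ such that, for all $\alpha\in(0,1]$, $H\ge1$, $T\ge2$ and every fixed sequence of admissible triples, Algorithm 1 satisfies*
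$$R_T\le\frac{CH}{\alpha}\,T^{\frac{2+\alpha}{3+2\alpha}}(\log T)^2.$$

The algorithm knows only $\alpha$, $H$ and $T$. Each pair of traders may therefore rate according to its own concave notion of fairness.

### 2.4 Lower bounds

**Theorem 2.3 (Proved in Appendix D).** *Fix a score with boundary exponent $\alpha\in(0,1]$, known to the learner. For all large $T$ and every algorithm, there is an i.i.d. sequence of pairs $(S_t,B_t)$, dependent within each pair, on which $R_T\gtrsim T^{(2+\alpha)/(3+2\alpha)}$.*

**Proposition 2.4 (Proved in Appendix D).** *Over i.i.d. sequences of pairs, the minimax regret is:*

1. *$\Omega(T)$ for every score satisfying (1), if only $(Y_t,Z_t)$ is observed;*
2. *$\Omega(T^{2/3})$ for $M_\lambda$ with $\lambda\le0$, if only $W_t$ is observed;*
3. *$\Omega(T)$ for $M_\lambda$ with $0<\lambda\le1$, even if all three bits are observed.*

## 3 Main regret results under independence and bounded densities

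In this section the pairs are i.i.d. from an unknown $\nu\in\mathcal D_L$, and the learner knows $L$ and the score. The score is either $M_\lambda$ with $\lambda\in[-\infty,1]$, or $x^\alpha y^{1-\alpha}$ with $\alpha\in(0,1/2]$. Set
$$\kappa=\frac43\ \text{ for }M_{-\infty},\qquad\kappa=1+\frac1{1+3\alpha}\ \text{ otherwise},\qquad\sigma=1+\alpha.$$

### 3.1 The algorithm

Assume $\alpha>0$, and let $C_1$ be a large constant depending on the score and on $L$.

**Algorithm 2.** Start with the single active interval $[0,1]$. In epoch $j=0,1,\dots$, put $h=2^{-j}$, $\varepsilon=h^\sigma$ and $\Delta_j=C_1\varepsilon\log T$.

1. Compute estimates $\widehat G$ of $G_\nu$ at the endpoints of the active intervals, as in Section 3.2.
2. Keep the intervals whose left endpoint has $\widehat G\ge\max\widehat G-3\Delta_j$. Their closed halves become the active intervals.
3. If $\varepsilon\le T^{-1/(1+\kappa)}$, post any active price in all remaining rounds.

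The algorithm stops as soon as $T$ rounds have been played.

### 3.2 The estimation procedure

Let $\rho_0$ be the power of two in $[\varepsilon^{\kappa-1},2\varepsilon^{\kappa-1})$. Since $\sigma(\kappa-1)\le1$, we have $h\le\rho_0\le1$. A dyadic interval $Q$ of length $\rho_0$ is *coarse* if it contains an active interval. Let $E_Q$ be the set of endpoints of the active intervals inside $Q$.

**Shape step.** From the acceptance bits, compute for each coarse $Q$ a function $\widehat R_Q$ such that $G_\nu-\widehat R_Q$ is within $\varepsilon/4$ of some affine function on $E_Q$. Appendices B.3 and B.4 give the construction.

**Level step.** Average ratings at the smallest and the largest point of $E_Q$, to accuracy $\varepsilon/4$. Define $\widehat G$ by adding to $\widehat R_Q$ the affine function that makes it agree with these two averages.

When both steps succeed, $|\widehat G-G_\nu|\le3\varepsilon/4$ on $E_Q$.

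### 3.3 Regret bounds

**Theorem 3.1 (Upper bound; proved in Appendix B).** *For each score of this section and each $L\ge1$, some algorithm has $R_T=\widetilde O(T^{\kappa/(1+\kappa)})$ uniformly over $\mathcal D_L$. For $\alpha>0$, Algorithm 2 does.*

For $\alpha=0$, this is the two-bit result of Bachoc et al. (2026b) and Cesa-Bianchi et al. (2024).

**Theorem 3.2 (Lower bound; proved in Appendix E).** *For each score of this section, each $L\ge4$, all large $T$ and every algorithm that observes $(Y_t,Z_t,W_t)$, some $\nu\in\mathcal D_L$ gives*
$$R_T\gtrsim T^{\kappa/(1+\kappa)}(\log T)^{-4}.$$

## 4 Conclusions

In both of our settings, one rating per trade brings the regret exponent of a Hölder mean below $2/3$ exactly when the mean satisfies the zero-fairness axiom. For these means, it also removes the need for independence and stationarity.

Two questions remain open. For independent valuations without densities and $\lambda\le0$, our results only place the exponent between the two columns of the table. Also, our lower bounds use the noise in the ratings, and observing the realized score exactly might allow faster rates.

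## AI Disclosure

This paper, including its proofs, was written by an AI system.

## Appendix A. Proofs of Lemma 2.1 and Theorem 2.2

All markets in this appendix are finitely supported on admissible triples.

### A.1 Proof of Lemma 2.1

Consider first the triples for which $(Y,Z)$ is the same at $a$ and at $a'$. If the common value is $(1,1)$, then $[a,a']\subseteq[s,b]$ and $r$ is concave there. Otherwise $r$ vanishes on $[a,a']$. Let $C$ be the contribution of these triples to $G_\nu$.

For any other triple, $s$ or $b$ lies in $[a,a']$, so $r\le H(a'-a)^\alpha$ on that interval. For such a triple, $Y+1-Z$ increases by at least one from $a$ to $a'$. Hence these triples have total probability at most $\Phi_\nu(a')-\Phi_\nu(a)$. ∎

### A.2 The information inequality

**Lemma A.1.** *For every market $\bar\nu$, there is a probability vector $\pi$ on $\mathcal G$ such that, for every market $\nu$ and every $x\in\mathcal G$,*
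$$G_\nu(x)-\sum_p\pi(p)G_{\bar\nu}(p)\le11\varepsilon+2\Lambda\sum_p\pi(p)\,d_p^2.$$
*Here $d_p$ is the total variation distance between the feedback laws of $\nu$ and $\bar\nu$ at price $p$.*

**Proof.** Let $M=\max_{\mathcal G}G_{\bar\nu}$ and $\gamma=M-G_{\bar\nu}$.

*The partition.* Group the grid points by the value of $(\lfloor Np\rfloor,\lfloor N\Phi_{\bar\nu}(p)\rfloor)$. Both coordinates are nondecreasing, so this gives at most $3N+1$ blocks of consecutive points. Across a block, $p$ and $\Phi_{\bar\nu}$ each increase by at most $1/N$. On a block, Lemma 2.1 gives $G_{\bar\nu}=\bar C+\bar e$ with $0\le\bar e\le\varepsilon$.

The function $g=M-\bar C+\varepsilon$ is convex, and its values on the block lie in $[\varepsilon,1+\varepsilon]$. Split the block into maximal runs, called *cells*, on which $\lfloor\log_{5/4}(g/\varepsilon)\rfloor$ is constant. By convexity, each value yields at most two runs. Since $1/\varepsilon\le N^2$, there are at most $K$ cells in total. Each cell $I$ has a number $\Gamma_I\ge\varepsilon$ with $\Gamma_I\le g\le\frac54\Gamma_I$ on $I$, and therefore
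$$\Gamma_I-2\varepsilon\le\gamma\le\tfrac54\Gamma_I\quad\text{on }I.\tag{2}$$

*The distribution.* The *probes* of a cell are its two endpoints and a median point. Give mass $\varepsilon/(3K\Gamma_I)$ to each probe of each cell $I$. These masses sum to at most one. Put the remaining mass on a maximizer of $G_{\bar\nu}$ over $\mathcal G$. By (2),
$$\sum_p\pi(p)\gamma(p)\le\tfrac54\varepsilon.\tag{3}$$

*The inequality.* Let $I$ be the cell containing $x$. Write $\Gamma=\Gamma_I$, and let $d$ be the largest $d_p$ over the probes of $I$. At these probes, $|G_\nu-G_{\bar\nu}|\le d$ and $|\Phi_\nu-\Phi_{\bar\nu}|\le2d$. By Lemma 2.1, $G_\nu=C+e$ on $I$, where $C$ is concave and
$$0\le e\le e_0:=\varepsilon+4Hd.$$
By (2), the values of $C$ at the probes lie between
$$C_-=M-\tfrac54\Gamma-d-e_0\qquad\text{and}\qquad C_+=M-\Gamma+2\varepsilon+d.$$

If $I$ has at least three points, the distances from its median point to its endpoints are within a factor two of each other. Concavity then gives $C\le C_++2(C_+-C_-)$ on $I$. If $I$ has fewer points, all are probes and the same bound holds. Hence
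$$G_\nu(x)-M\le-\frac\Gamma2+6\varepsilon+5d+3e_0\le9\varepsilon+17Hd-\frac\Gamma2\le9\varepsilon+\frac{289H^2d^2}{2\Gamma}.$$
Finally, $d^2/\Gamma\le(3K/\varepsilon)\sum_p\pi(p)d_p^2$. Adding (3) proves the lemma. ∎

### A.3 Proof of Theorem 2.2

We use the following form of the minimax theorem (Fan, 1953). For any family $(f_j)$ of continuous convex functions on a compact convex set,
$$\min_z\sup_jf_j(z)=\sup_\xi\min_z\mathbb E_{j\sim\xi}f_j(z),$$
where $\xi$ ranges over finitely supported distributions.

Fix $q$. In the variables $\pi(p)$ and $\pi(p)q_{p,o}(x)$, the plans form a polytope. The loss $\mathcal L(\tau,x)$ is convex on it, because $(a,w)\mapsto a\log(a/w)$ is convex. It is also continuous, because the logarithms in its definition are bounded.

Let $\xi$ be a finitely supported law of $(\tau,x)$. Write $\bar\nu$ for the law of $\tau$, and $\nu_x$ for its conditional law given $x$. Take $\pi$ from Lemma A.1. Draw $p\sim\pi$ independently of $(\tau,x)$, and then draw $o\sim P_\tau(\cdot\mid p)$. Let $\xi_0$ be the law of $x$ and $\xi_{p,o}$ its conditional law given $(p,o)$, with $\xi_{p,o}=q$ on null events. Choose
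$$q_{p,o}=(1-1/T)\,\xi_{p,o}+q/T.$$
Then
$$\mathbb E\log\frac{q_{p,o}(x)}{q(x)}\ge\mathbb E\log\frac{\xi_{p,o}(x)}{\xi_0(x)}+\mathrm{KL}(\xi_0\,\|\,q)-\frac2T.$$
By Bayes' rule, the first term on the right is the average, over $x$ and $p$, of the KL divergence between the feedback laws of $\nu_x$ and $\bar\nu$ at $p$. By Pinsker's inequality, it is at least twice the average squared total variation distance.

Since $\mathbb E\,r(x)=\mathbb E\,G_{\nu_x}(x)$, Lemma A.1 gives $\mathbb E_\xi\mathcal L\le11\varepsilon+2\Lambda/T$. By the minimax theorem, the plan chosen by Algorithm 1 satisfies this bound for every $(\tau,x)$.

Let $q_t$ be the vector held at the start of round $t$. For every $x\in\mathcal G$,
$$\mathbb E\big[r_t(x)-r_t(P_t)\big]\le11\varepsilon+\frac{2\Lambda}T+\Lambda\,\mathbb E\log\frac{q_{t+1}(x)}{q_t(x)}.$$
Summing over $t$ bounds the regret against the grid by $11\varepsilon T+\Lambda(2+\log(n+1))$.

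An admissible reward satisfies $|r(p)-r(p')|\le H|p-p'|^\alpha$. Inside $[s,b]$, this holds because the increments of a concave function lie between those at the two ends. If one point is outside $[s,b]$, it follows directly from admissibility. Restricting to the grid thus costs at most $THn^{-\alpha}\le H$. Substituting the parameters finishes the proof. ∎

## Appendix B. Proof of Theorem 3.1

Assume that $\alpha>0$ and $T\ge4$. Call the scores other than $M_{-\infty}$ *smooth*. Extend $G=G_\nu$ by zero to $\mathbb R$, and put $\gamma=G^\star-G$. Write
$$D_zG(p)=G(p+z)+G(p-z)-2G(p).$$
The *cost* of a set of rounds is the expected sum of $\gamma(P_t)$ over them.

### B.1 Regularity

For a smooth score, all derivatives of positive order of $\log\phi(e^\xi,e^\eta)$ are bounded. Also $\phi\lesssim\min(x,y)^\alpha$ on $(0,2]^2$. On that square, it follows that
$$|\partial_x^i\partial_y^k\phi|\lesssim\min(x,y)^\alpha x^{-i}y^{-k}\qquad(i+k\le4).$$

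Take a smooth $\chi$ supported in $[1/2,2]$ such that $\sum_{k\in\mathbb Z}\chi(2^kx)=1$ for $x>0$. For $u,v\in\{1,\frac12,\frac14,\dots\}$, write $m=\min(u,v)$ and
$$\phi_{uv}(x,y)=\phi(x,y)\chi(x/u)\chi(y/v),\qquad G_{uv}(p)=\mathbb E\,\phi_{uv}(p-S,B-p).$$
Then $G=\sum G_{uv}$, and
$$|\partial_x^i\partial_y^k\phi_{uv}|\lesssim m^\alpha u^{-i}v^{-k}.\tag{4}$$
The pair $(p-S,B-p)$ falls in the support of $\phi_{uv}$ with probability $O(uv)$. Hence
$$|G_{uv}|\lesssim m^\sigma\max(u,v),\qquad|G_{uv}''|\lesssim m^{\sigma-2}\max(u,v).\tag{5}$$
Summing over $u$ and $v$ gives, for $0<|z|\le1$,
$$|D_zG|\lesssim\sum_mm^\sigma\min(1,z^2/m^2)\lesssim|z|^\sigma\log(2/|z|).$$

For $M_{-\infty}$ and $s<b$, the second derivative of the reward is the measure $\delta_s+\delta_b-2\delta_{(s+b)/2}$. The variables $S$, $B$ and $(S+B)/2$ have bounded densities, so $|D_zG|\lesssim z^2$.

In both cases we use $\gamma\ge0$ and the identity $\gamma(p+z)+\gamma(p-z)=2\gamma(p)-D_zG(p)$. For $C_1\ge1$ large enough, they give
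$$\gamma(p+z)\le2\gamma(p)+C_1\rho^\sigma\log T\qquad(|z|\le\rho,\ \rho\ge1/T).\tag{6}$$
Every epoch of Algorithm 2 has $h\ge1/T$. We call epoch $j$ *sound* if some active interval contains a maximizer of $G$, and $\gamma\le52\Delta_j$ on all active intervals.

### B.2 A double-sum estimator

**Lemma B.1.** *Let $\psi$ be smooth and compactly supported on $\mathbb R^2$. Let $\mu,\mu'\ge0$ be integrable, with $\mu(a)\mu'(b)>0$ on the support of $\psi$. Post $\lceil\int\mu\rceil$ i.i.d. prices with density proportional to $\mu$, and record the seller's bits. In other rounds, do the same with $\mu'$ and the buyer's bits. These data give an unbiased estimator of $\mathbb E\psi(S,B)$ with variance at most*
$$\int\frac{(\mathbb E\,\partial_1\psi(a,B))^2}{\mu(a)}\,da+\int\frac{(\mathbb E\,\partial_2\psi(S,b))^2}{\mu'(b)}\,db+\iint\frac{(\partial_{12}\psi(a,b))^2}{\mu(a)\mu'(b)}\,da\,db.$$

A price outside $[0,1]$ has known bits and is not actually posted.

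**Proof.** By the fundamental theorem of calculus and independence,
$$\mathbb E\psi(S,B)=-\iint\partial_{12}\psi(a,b)\,\mathbb P(S\le a)\,\mathbb P(B\ge b)\,da\,db.$$
Let $w,w'$ be the sampling densities and $n,n'$ the sample sizes. Average
$$k=-\frac{\partial_{12}\psi(a,b)\,YZ}{w(a)w'(b)}$$
over all pairs formed by a seller observation $(a,Y)$ and a buyer observation $(b,Z)$. This average is unbiased.

Decompose $k$ into its mean, its two centered conditional means, and an orthogonal remainder. The variance of the average is then at most
$$\frac{\mathbb E\big[\mathbb E[k\mid a,Y]^2\big]}n+\frac{\mathbb E\big[\mathbb E[k\mid b,Z]^2\big]}{n'}+\frac{\mathbb Ek^2}{nn'}.$$
Here $|\mathbb E[k\mid a,Y]|\le|\mathbb E\,\partial_1\psi(a,B)|/w(a)$, and symmetrically for the buyer. Conclude with $nw\ge\mu$ and $n'w'\ge\mu'$. ∎

If an unbiased estimator has variance $O(\varepsilon^2)$, a median of means of polylogarithmically many copies has error at most $c\varepsilon/(\log T)^3$ with probability $1-cT^{-10}$, for any fixed $c>0$. We amplify all the estimators below in this way.

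### B.3 The shape step for smooth scores

Let $\widetilde G$ be the sum of those $G_{uv}$ with $m\ge ch$. By (5), $|G-\widetilde G|\le\varepsilon/8$ if the constant $c$ is small. The sum has $O(\log^2T)$ terms.

For a dyadic interval $I$, let $c_I$ be its midpoint and $t_I$ the tent of height one supported on $I$. Successive midpoint interpolation shows that, on $E_Q$, the function $\widetilde G$ equals an affine function plus
$$-\frac12\sum_{I\subseteq Q,\ |I|>h}D_{|I|/2}\widetilde G(c_I)\,t_I.\tag{7}$$
At a point of $E_Q$, at most one $I$ of each length contributes, and that $I$ contains an active interval. We define $\widehat R_Q$ by estimating the coefficients of these intervals in (7). It suffices to estimate each $D_{|I|/2}G_{uv}(c_I)$ with variance $O(\varepsilon^2)$.

Fix such an $I$, of length $\rho$, and a pair $(u,v)$. By symmetry assume $m=u\le v$. If $m\le\rho$, treat the three terms of the second difference separately. If $m>\rho$, treat them together. In either case we must estimate at most three quantities $\mathbb E\psi(S,B)$. Each $\psi$ is supported in a rectangle with sides $O(u)$ and $O(v)$, whose seller side lies within $O(\rho+m)$ of $I$. By (4),
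$$|\partial_1^i\partial_2^k\psi|\lesssim Au^{-i}v^{-k}\quad(i,k\le1),\qquad A=m^\alpha\min(1,\rho^2/m^2).$$

Sample the two sides uniformly, with $n=\lceil A^2/\varepsilon^2\rceil$ seller prices and $n'=\lceil A^2m^2/\varepsilon^2\rceil$ buyer prices. The density bound gives $|\mathbb E\,\partial_1\psi(a,B)|\lesssim Av/u$ and $|\mathbb E\,\partial_2\psi(S,b)|\lesssim Au/v$. By Lemma B.1, the variance is at most a constant times
$$A^2\Big(\frac{v^2}n+\frac{u^2}{n'}+\frac1{nn'}\Big)\le3\varepsilon^2.$$

In a sound epoch, (6) shows that each seller price has gap $\widetilde O((\rho+m)^\sigma)$. Every gap is also at most one, and $m^2\le m^\sigma$. So the cost is
$$\widetilde O\big(1+A^2(\rho+m)^\sigma\varepsilon^{-2}\big)=\widetilde O\big(1+\rho^{1+3\alpha}\varepsilon^{-2}\big),$$
where the last step uses $2\alpha+\sigma=1+3\alpha\le4$.

There are at most $1/\rho$ intervals of each dyadic length $\rho\in(h,\rho_0]$. The shape step therefore costs
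$$\widetilde O\big(h^{-1}+\rho_0^{3\alpha}\varepsilon^{-2}\big)=\widetilde O(\varepsilon^{-\kappa}).$$

### B.4 The shape step for the Rawlsian score

Here $\varepsilon=h^2$ and $\rho_0\asymp\varepsilon^{1/3}$. Let $k$ be a smooth even density on $[-ch,ch]$, bounded by $O(1/h)$. Let $\widetilde\phi$ be the convolution of $\min(x,y)_+$ with $k\otimes k$, and put $\widetilde G(p)=\mathbb E\widetilde\phi(p-S,B-p)$.

The derivative in $\xi$ of $\mathbb E\min(p-S+\xi,B-p+\eta)_+$ is
$$\mathbb P(0<p-S+\xi<B-p+\eta).$$
This is $O(1)$-Lipschitz in $(\xi,\eta)$, and so is the derivative in $\eta$. Since $k$ is even, $|\widetilde G-G|\lesssim(ch)^2$, which is at most $\varepsilon/8$ for small $c$.

Let $p_0$ be the left endpoint of $Q$, and let $p\in E_Q$. Fix a smooth $\zeta$ equal to one on $[0,1]$ and supported in $[-1,2]$. We take $\widehat R_Q(p)$ to be an estimate of $\widetilde G(p)-\widetilde G(p_0)=\mathbb E\psi(S,B)$, where
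$$\psi(a,b)=\zeta(a)\zeta(b)\big[\widetilde\phi(p-a,b-p)-\widetilde\phi(p_0-a,b-p_0)\big].$$

Before smoothing, $\mathbb E\,\partial_x\phi(p-a,B-p)=\mathbb I\{a<p\}\,\mathbb P(B>2p-a)$. Thus $\mathbb E\,\partial_1\psi(a,B)$ is $O(1)$ within distance $\rho_0$ of $Q$, and $O(\rho_0)$ elsewhere. The same holds for $\mathbb E\,\partial_2\psi(S,b)$. Moreover,
$$\partial_{xy}\widetilde\phi(x,y)=\int_0^\infty k(x-z)k(y-z)\,dz$$
is $O(1/h)$ and is supported in a strip of width $O(h)$. Hence $\iint(\partial_{12}\psi)^2\lesssim1/h$.

Let $\mathcal N$ be the $\rho_0$-neighborhood of the union of the coarse intervals. Use the same data for all $(Q,p)$, with
$$\mu=\mu'=\varepsilon^{-2}\big(\rho_0^2\,\mathbb I_{[-1,2]}+\rho_0\,\mathbb I_{\mathcal N}\big).$$
Lemma B.1 gives variance $O(\varepsilon^2+\varepsilon^4h^{-1}\rho_0^{-4})=O(\varepsilon^2)$. In a sound epoch, (6) gives $\gamma=\widetilde O(\rho_0^2)$ on $\mathcal N$. The cost is therefore $\widetilde O(\rho_0^2\varepsilon^{-2})=\widetilde O(\varepsilon^{-4/3})$.

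### B.5 Regret analysis

In a sound epoch, the level step posts at most $2/\rho_0$ prices, each $\widetilde O(\varepsilon^{-2})$ times and each with gap $\widetilde O(\varepsilon)$. It costs $\widetilde O(\varepsilon^{-\kappa})$. By a union bound, both steps succeed with probability at least $1-T^{-2}$, and then $|\widehat G-G|\le\Delta_j$.

Epoch $0$ is sound. Suppose that epoch $j$ is sound and its estimates succeed. By (6), the left endpoint of an active interval containing a maximizer has gap at most $\Delta_j$. Its estimate is at least $G^\star-2\Delta_j$, so this interval is kept. Every kept left endpoint then has gap at most $6\Delta_j$. By (6) again, $\gamma\le13\Delta_j\le52\Delta_{j+1}$ on the kept intervals. So epoch $j+1$ is sound.

There are $O(\log T)$ epochs, and the last has $\varepsilon\asymp T^{-1/(1+\kappa)}$. The regret is $\widetilde O(\varepsilon^{-\kappa}+T\varepsilon)=\widetilde O(T^{\kappa/(1+\kappa)})$. ∎

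## Appendix C. A lower-bound template with many peaks

The next lemma is a standard change-of-measure argument. It plays the role of the two-environment template of Bachoc et al. (2026a).

Consider i.i.d. markets $\nu_0,\dots,\nu_N$ with mean rewards $G_i$, and put $\gamma_0=G_0^\star-G_0$. Let $\mathrm{KL}_i(p)$ be the divergence from the feedback law of $\nu_0$ at price $p$ to that of $\nu_i$.

**Lemma C.1.** *Suppose that, for some $\varepsilon>0$:*

- *(a) $G_i^\star\ge G_0^\star+2\varepsilon$ for every $i\ge1$;*
- *(b) for each $p$, at most $N/2$ indices satisfy $G_i(p)>G_0^\star+\varepsilon$;*
- *(c) for each $p$, $\frac1N\sum_{i\ge1}\mathrm{KL}_i(p)\le\frac1{16T}\big(1+\gamma_0(p)/\varepsilon\big)$.*

*Then every algorithm has regret at least $\varepsilon T/4$ in one of these markets.*

**Proof.** We may assume that the regret under $\nu_0$ is at most $\varepsilon T$. By the chain rule and (c), the divergence from the law of the history under $\nu_0$ to its law under $\nu_i$ is at most $1/8$ on average over $i$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

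Let $n_i$ count the rounds with $G_i(P_t)>G_0^\star+\varepsilon$. By (b), the average of $\mathbb E_0n_i$ is at most $T/2$. So $\mathbb E_in_i\le3T/4$ for some $i$. By (a), each of the other rounds costs at least $\varepsilon$ under $\nu_i$. ∎

## Appendix D. Proofs of Theorem 2.3 and Proposition 2.4

### D.1 The cut construction

Draw $A$ uniformly from $[0,0.9]$, and a cut point $X$ uniformly from $[A,A+0.1]$. Under $\nu_0$, the pair $(S,B)$ takes one of the three forms
$$(A,X),\qquad(X,A+0.1),\qquad(X,X),$$
each with probability $1/3$. By translation invariance, $G_0$ is constant on $[0.1,0.9]$ and no larger elsewhere.

For large $N$, put $\rho=1/(100N)$ and $c_i=0.49+i\rho$, $1\le i\le N$. Let $\beta$ be the indicator of $[-\theta\rho,\theta\rho]$, for a small constant $\theta<1/2$. Define
$$u_i(x)=\tfrac12\big[\beta(x-c_i-\rho)+\beta(x-c_i+\rho)-2\beta(x-c_i)\big].$$
Then $|u_i|\le1$, $\int u_i=0$, and $u_i$ is supported in $[0.48,0.52]$.

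The market $\nu_i$ differs from $\nu_0$ only when $A\in[0.43,0.46]$. In that case, the conditional density of $X$ is multiplied by $1+u_i$ for the first two forms, and by $1-u_i$ for the third.

The changes cancel in the law of $S$ and in the law of $B$. The probability of trade at $p$ is $\frac13\mathbb P(A\le p\le A+0.1)$ in every market. Hence, at every price, the law of $(Y,Z)$ does not depend on $i$.

### D.2 Proof of Theorem 2.3

The difference $G_i(p)-G_0(p)$ is a fixed positive multiple of
$$\int_{0.43}^{0.46}\int_{-\theta\rho}^{\theta\rho}\big[f(c_i+z+\rho)+f(c_i+z-\rho)-2f(c_i+z)\big]\,dz\,dA,$$
where $f(x)=\phi(p-A,x-p)+\phi(p-x,A+0.1-p)$.

First take $p=c_i$. Both $p-A$ and $A+0.1-p$ are at least $0.03$. Concavity gives $\phi(x,y)\ge x\phi(1,y)$ and $\phi(x,y)\ge y\phi(x,1)$. By (1), the bracket is at least
$$0.03\,c_0(\rho/2)^\alpha-2H(\theta\rho)^\alpha.$$
For small $\theta$, condition (a) holds with $\varepsilon\asymp\rho^{1+\alpha}$.

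Now take any $p$. Up to translation and reflection, each of the two terms of $f$ is zero on the negative axis, and is concave, nondecreasing and at most $Hx^\alpha$ at $x\ge0$. Consider its increments along a grid of step $\rho$. They lie in $[0,H\rho^\alpha]$. They are zero at first and, after at most one further term, nonincreasing. So the absolute second differences sum to at most $3H\rho^\alpha$. This yields
$$\sum_i|G_i(p)-G_0(p)|\lesssim\varepsilon,\tag{8}$$
which implies (b) for large $N$.

The feedback laws differ only for $p\in[0.43,0.56]$, and only in how the probability of trade is divided between $W=0$ and $W=1$. Under $\nu_0$ both parts are positive constants there, since $\phi$ is positive off the axes and small near them. Thus $\mathrm{KL}_i(p)\lesssim(G_i(p)-G_0(p))^2$. By (8), the average divergence is $O(\rho^{3+2\alpha})$.

Taking $N=\lceil CT^{1/(3+2\alpha)}\rceil$ with $C$ large gives (c). Lemma C.1 concludes the proof. ∎

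### D.3 Proof of Proposition 2.4

For the first claim, use the same markets with $N$ fixed. Without ratings all divergences vanish, so Lemma C.1 gives linear regret.

For the second, take as base market the equal mixture of $\nu_0$ and the point mass at $(0,0)$. In alternative $i$, move this point mass to $(c_i,c_i+\rho)$. This adds to the mean reward a bump of height $\rho/4$, and different bumps are positive on disjoint intervals. The average divergence of a rating is $O(\rho^3)$. Apply Lemma C.1 with $\varepsilon=\rho/8$ and $N=\lceil CT^{1/3}\rceil$.

For the third, we use the atomic needle lemma of Bachoc et al. (2026b, Appendix G). It provides a constant $c_\lambda>0$ and, for each $\theta\in[1/3,2/3]$, a product market in which every price other than $\theta$ has gap at least $c_\lambda$. Their argument extends to three bits. Once its random seed is fixed, an algorithm can post only finitely many prices over all feedback histories of length at most $T$. It therefore misses a uniformly drawn $\theta$ almost surely, and its average regret is at least $c_\lambda T$. ∎

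## Appendix E. Proof of Theorem 3.2

### E.1 Rescaling

The scores of Section 3 are homogeneous of degree one, so we can work on a long interval. Let $\ell=100\log T$. Take nonnegative functions $f,g$ on $[-\ell,\ell]$ whose values and integrals are at most $20$.

Give $S$ the density $f(4\ell(x-\frac12))/20$ on $[\frac14,\frac34]$, and spread its remaining mass uniformly on $[\frac34,1]$. Define $B$ in the same way from $g$, with its remaining mass on $[0,\frac14]$. This market is in $\mathcal D_4$. The remaining masses almost surely do not trade, and all rewards are at most $1/2$.

At the price $\frac12+\frac p{4\ell}$, the mean reward is a constant multiple of $\ell^{-3}V(p)$, where
$$V(p)=\iint\phi(p-a,b-p)f(a)g(b)\,da\,db.$$
We check Lemma C.1 with $V$ in place of $G$. This loses a factor of order $\ell^3$ in its conclusion.

All our alternatives keep $g$ fixed and use $f_i=f_0+E_i'$, with $|E_i'|\le f_0/2$. Each $E_i$ is Lipschitz and supported in a fixed compact set on which $\int_{-\ell}^pf_0\gtrsim1$. We claim that, with $0/0=0$,
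$$\mathrm{KL}_i(p)\lesssim E_i(p)^2+\frac{(V_i(p)-V_0(p))^2}{V_0(p)}.\tag{9}$$

To see this, let $y,z$ be the two acceptance probabilities and $G$ the mean reward. The five possible outcomes have probabilities
$$(1-y)(1-z),\quad(1-y)z,\quad y(1-z),\quad yz-G,\quad G.$$
Here $yz-G\ge yz/2\ge G$, and $y\le1/2$ wherever $E_i\ne0$. Under $\nu_i$, each probability is at least half its value under $\nu_0$. Bounding KL by the chi-square divergence gives
$$\mathrm{KL}_i\lesssim\frac{(y_i-y_0)^2}{y_0}+\frac{(G_i-G_0)^2}{G_0},$$
which implies (9).

### E.2 All scores except the Rawlsian one

**The base market.** Let $\rho=1/N$ and $\omega=2\pi N$, where $N=\lceil CT^{1/(3+6\alpha)}\rceil$. Take
$$f_0(a)=e^a\big(1+\tfrac12\cos(\omega a+\vartheta)\big)\mathbb I_{[-\ell,2]}(a),\qquad g(b)=e^{-b}\,\mathbb I_{[-1,\ell]}(b).$$
When $\alpha=0$, omit the cosine. Define
$$m(x)=\int_0^\infty\phi(x,y)e^{-y}\,dy,\qquad\widehat m(z)=\int_0^\infty e^{-zx}m(x)\,dx.$$

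Without the two indicators, and for a suitable phase $\vartheta$, the reward would be exactly $\widehat m(1)+A\cos(\omega p)$. Here $A=|\widehat m(1+\mathrm i\omega)|/2$ if $\alpha>0$, and $A=0$ if $\alpha=0$. The true $V_0$ is nowhere larger than this function, and is within $T^{-10}$ of it on $[-1,2]$.

For $\alpha>0$ we have $A\gtrsim\rho^{1+\alpha}$. For a weighted Nash score, this holds because $\widehat m(z)$ is a constant times $z^{-1-\alpha}$. For $M_\lambda$ with $\lambda<0$, we have $m(0)=0$ and $m'(0+)=2^{-1/\lambda}$, and $m''$ is integrable by concavity. The Riemann–Lebesgue lemma gives
$$z^2\widehat m(z)=m'(0+)+\int_0^\infty e^{-zx}m''(x)\,dx\longrightarrow2^{-1/\lambda}$$
along $z=1+\mathrm i\omega$, $\omega\to\infty$.

**The alternatives.** For $1\le i\le N+1$, let $t_i$ be the tent of height one and half-width $\rho/4$ centered at $a_i=(i-\frac12)\rho$. Put $\delta=\rho^{1+2\alpha}/16$ and $E_i=\delta(t_i-t_{i+1})$. On the support of $E_i$, we have $|E_i'|\le1/4\le f_0/2$.

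Let $m_p(x)=\int\phi(x,b-p)g(b)\,db$. By concavity, the measure $dm_p$ consists of a possible atom at zero and a nonincreasing density on $(0,\infty)$. Fubini's theorem gives
$$V_i(p)-V_0(p)=e_i(p)-e_{i+1}(p),\qquad e_i(p)=\delta\int t_i(p-x)\,dm_p(x).$$
These terms vanish for $p\le0$. For $p>0$, we have $m_p\le m$ and $m(\rho)\lesssim\rho^\alpha$. The shape of $dm_p$ then gives three facts:

- $0\le e_i(p)\le\delta m_p(\rho)\lesssim\delta\rho^\alpha$;
- $e_i(p)=0$ if $a_i\ge p+\rho/4$;
- $e_i(p)\le e_{i+1}(p)$ if $a_{i+1}\le p-\rho/4$.

Thus $V_i(p)>V_0(p)$ for at most two indices, which is (b). These facts also give
$$\sum_i|V_i(p)-V_0(p)|\lesssim\delta\rho^\alpha.\tag{10}$$

**Condition (a).** If $\alpha>0$, take the peak $p=i\rho$. Then $e_{i+1}(p)=0$ and
$$e_i(p)\ge\delta\frac\rho4m_p'(\rho)\gtrsim\delta\rho^\alpha,$$
because $\partial_x\phi(\rho,y)\gtrsim\rho^{\alpha-1}$ for $y\in[1,2]$. If $\alpha=0$, take $p=a_i$. Then $e_{i+1}(p)=0$ and $e_i(p)\ge\delta m_p(0)\gtrsim\delta$. So (a) holds with $\varepsilon\asymp\delta\rho^\alpha\asymp\rho^{1+3\alpha}$.

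**Condition (c).** On $[0,3]$ we have $V_0\gtrsim1$, and (10) gives $\sum_i(V_i-V_0)^2/V_0\lesssim\varepsilon^2$. For $p>3$, the sequence $e_i(p)$ is nondecreasing and bounded by $\delta\rho\,m_p(1)$, while $V_0(p)\ge m_p(1)$. So the same bound holds there.

By (9), the average divergence is $O(\rho\varepsilon^2)$, plus $O(\rho\delta^2)$ on the supports of the tents. If $\alpha=0$, then $\delta\asymp\varepsilon$. If $\alpha>0$, then $\cos(\omega p)\le0$ on those supports, and so
$$\gamma_0(p)/\varepsilon\gtrsim\rho^{-2\alpha}\asymp\delta^2/\varepsilon^2.$$
In all cases, the average divergence is at most a constant times $\rho^{3+6\alpha}(1+\gamma_0/\varepsilon)$. This gives (c) for large $C$. The regret is at least of order $\ell^{-3}T^{(2+3\alpha)/(3+6\alpha)}$.

### E.3 The Rawlsian score

Let $N=\lceil C(T\log T)^{1/7}\rceil$ and $\rho=1/N$. With $F(a)=\int_{-\infty}^af$ and $F^\circ(b)=\int_b^\infty g$, the reward is
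$$V(p)=\int_p^\infty F(2p-b)F^\circ(b)\,db.\tag{11}$$

Start from $f_0(a)=e^a\mathbb I_{[-\ell,2]}(a)$ and $g_*(b)=e^{-b}\mathbb I_{[-1,\ell]}(b)$. By (11), their reward $V_*$ is at most $1/2$, and is within $T^{-10}$ of $1/2$ on $[-1,2]$. It is bounded away from $0$ on $[-2,3]$, and bounded away from $1/2$ outside $[-2,3]$.

**A pattern with small autocorrelation.** Fix a nonzero smooth $\beta$ supported in $(0,1)$ and orthogonal to all polynomials of degree at most two. For signs $\eta_k$, put
$$\xi(x)=\sum_{k=0}^{N-1}\eta_k\,\beta(x/\rho-k),\qquad\mathcal R(z)=\int\xi(x)\xi(x+z)\,dx.$$
For uniform random signs and fixed $j\ne0$, the products $\eta_k\eta_{k+j}$ are independent. By Hoeffding's inequality and a union bound, we can choose the signs so that $|\sum_k\eta_k\eta_{k+j}|\lesssim\sqrt{N\log N}$ for all $j\neq0$. Then
$$|\mathcal R|\le\mathcal R(0)=\|\beta\|_2^2,\qquad|\mathcal R(z)|\lesssim\sqrt{\rho\log N}\quad\text{for }|z|\ge\rho.\tag{12}$$
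By Taylor's formula, the integral of $\xi$ against a function with bounded third derivative is $O(\rho^3)$.

**The markets.** In every market, add $c\rho\,\xi(b-10)$ to the buyer's function $F^\circ$. For a small constant $c$, the resulting density is nonnegative. In market $i\ge1$, also use
$$E_i(a)=\rho^2\,\xi(2i\rho-10-a),$$
which is supported in $[-11,-8]$ and has $|E_i'|\lesssim\rho$.

For $p\in[-2,3]$, each pattern in (11) meets only the smooth exponential part of the other trader's unperturbed function. Therefore
$$V_0(p)=V_*(p)+O(\rho^4),\qquad V_i(p)-V_0(p)=c\rho^3\,\mathcal R(2i\rho-2p)+O(\rho^5).$$
Evaluating at $p=i\rho$ gives (a) with $\varepsilon\asymp\rho^3$. By (12), $V_i(p)-V_0(p)=o(\varepsilon)$ for all but at most one index, which gives (b) on this interval. Since $E_i(p)=0$ there, (9) and (12) bound the average divergence by $O(\rho^7\log N)$.

For $p\notin[-2,3]$, all the $V_i$ are within $O(\rho)$ of $V_*$. So (b) holds and $\gamma_0(p)\gtrsim1$. Moreover, $|E_i|\lesssim\rho^2F_0$ everywhere, so (11) gives $|V_i-V_0|\lesssim\rho^2V_0$. By (9),
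$$\mathrm{KL}_i(p)\lesssim\rho^4\lesssim\rho^7\gamma_0(p)/\varepsilon.$$
Thus (c) holds for large $C$. The regret is at least of order $\ell^{-3}\rho^3T\gtrsim T^{4/7}(\log T)^{-4}$. ∎
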